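# Exact Limits on Length and Local Sensitivity in Strings of Agents with Real Unstable Poles and Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pates and Yamamoto showed that no fixed compensator stabilises strings of every length if the agents have a pole in the open right half plane. We determine what remains of this limitation when the common rational compensator may depend on the length. We consider strictly proper scalar agents with a pole and a zero in the open right half plane, and only real poles and zeros in its closure. For these we characterise the optimal H-infinity norm of the local sensitivity function exactly, at every length. As the single-agent optimum tends to 1, the longest stabilisable string becomes between 2 and 2.5 times as long as the gain margin criterion allows. In the same limit the optimal sensitivity follows an explicit curve that stays below 2 (6 dB) up to the critical length, beyond which stabilisation is impossible.

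## I. Introduction

An unstable pole and an unstable zero together limit what feedback can do. If a plant $P$ has a pole at $p$ and a zero at $z$, with $0<p<z$, then every stabilising compensator $C$ satisfies
$$\left\|\frac1{1+PC}\right\|_\infty\ge\frac{z+p}{z-p}.$$
This is harmless when $p/z$ is small. In a network, however, one compensator has to serve many modes with different gains, and even a slow instability can limit the size of the network.

Pates and Yamamoto [1] studied strings of $N$ identical agents through the local sensitivity function
$$S_N=\left[(I+PCL_N)^{-1}\right]_{1,1},$$
where $L_N$ is the grounded Laplacian of a path. Complementing the upper bounds of [2], [3], they showed that an open right half plane pole forces $\sup_N\|S_N\|_\infty=\infty$ for every fixed $C$. This leaves open the length at which failure occurs, the sensitivity that can be achieved before then, and the benefit of choosing $C$ for the given length.

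We answer these questions for strictly proper plants that have a pole and a zero in the open right half plane, and whose closed right half plane poles and zeros are all real. The plant enters through a single number $\varepsilon$, which equals $p/z$ when $p$ and $z$ are the only such pole and zero and are simple.

*1) Limitations on Length:* Stability of the string means that $C$ stabilises $\lambda_kP$ for each eigenvalue $\lambda_1<\dots<\lambda_N$ of $L_N$. By the gain margin theorem of Tannenbaum and Khargonekar [4]–[6], the whole interval $[\lambda_1,\lambda_N]$ of gains can be stabilised if and only if
$$\varepsilon<\sqrt{\lambda_1/\lambda_N}\sim\frac{\pi}{4N}.\tag{1}$$
Eigenratio conditions of this kind are standard in consensus problems, and are necessary for certain protocol classes [7], [8].

A string presents only finitely many gains, and it is known that any two positive gains can be stabilised together [9]. We give the exact condition for $N$ agents. It is asymptotically $\varepsilon<\nu/N$, where $\nu$ is an absolute constant with
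$$\pi/2\le\nu\le5\pi/8.$$
The constant $\pi/4$ in (1) turns out to be sharp when one compensator must serve all lengths up to $N$. Knowing the length therefore gains a factor between 2 and 2.5.

*2) Limitations on Sensitivity:* We also give the exact condition for achieving $\|S_N\|_\infty<\gamma$. It is asymptotically $\varepsilon<\nu f(\gamma)/N$, where $f$ is given by an elementary formula and $f(\gamma)=1$ for all $\gamma\ge2$. Thus, as $\varepsilon\to0$, no lower bound greater than 2 holds at any fixed fraction of the critical length smaller than one.

Our starting point is the reduction to interpolation in [4], [5], with the conformal map replaced by a universal covering map. Covering theorems and rational approximation have been used before to settle particular three-plant stabilisation problems; see [10] and the survey [11]. To our knowledge, the exact conditions for strings and their asymptotics are new.

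## Notation

We write $\hat{\mathbb C}$ for the Riemann sphere, $\mathbb D$ for the open unit disc, $\mathbb C_+$ for the open right half plane, and $\mathbb K=\overline{\mathbb C}_+\cup\{\infty\}$. The stable proper real rational functions are denoted by $\mathscr{RH}_\infty$. The arc $[-\infty,0]\subset\hat{\mathbb C}$ is denoted by $\Gamma$.

A domain in $\hat{\mathbb C}$ is *hyperbolic* if it omits at least three points. Its hyperbolic metric has curvature $-1$, so the density on $\mathbb D$ is $2/(1-|x|^2)$. We use the following facts.

- **(H1)** (Schwarz–Pick.) Holomorphic maps do not increase hyperbolic length, and coverings preserve it. A proper subdomain has strictly larger density.
- **(H2)** (Hempel [12].) The density of $\mathbb C\setminus\{0,1\}$ at $x$ is at least $1/\big(|x|(4.4+|\ln|x||)\big)$.
- **(H3)** (Kernel convergence [13].) Let $D_N$ and $D$ be hyperbolic. Suppose that each compact subset of $D$ lies in $D_N$ for large $N$, and that each point of $\partial D$ is a limit of points $w_N\notin D_N$. Then the densities of $D_N$ converge to that of $D$, locally uniformly on $D$.
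- **(H4)** (Ahlfors [14].) Let $\sigma\ge0$ be a continuous density on a hyperbolic domain. Suppose that near each point where $\sigma>0$ there is a smooth density of curvature $-1$ that is at most $\sigma$ and equals $\sigma$ at that point. Then $\sigma$ is at most the hyperbolic density.

## II. Problem Description

We use the model of [1],
$$y=PB_N^Tu+d,\qquad u=-CB_Ny,$$
where $B_N\in\mathbb R^{N\times N}$ has $1$ on the diagonal, $-1$ on the superdiagonal and zeros elsewhere, and $L_N=B_N^TB_N$. Throughout, $P\neq0$ is real rational and strictly proper, and $C$ is real rational and proper. Stabilisation always means internal stabilisation.

Put $n=2N+1$. The eigenvalues of $L_N$ are
$$\lambda_k=2-2\cos\frac{(2k-1)\pi}{n},\qquad k=1,\dots,N.$$
A singular value decomposition of $B_N$ shows that $C$ stabilises the string if and only if it stabilises every $\lambda_kP$. Define
$$\gamma_N(P)=\inf\{\|S_N\|_\infty: C\text{ stabilises the string of length }N\},\qquad \varepsilon(P)=\frac{\gamma_1(P)-1}{\gamma_1(P)+1},$$
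with $\inf\emptyset=\infty$. Here $\gamma_1(P)$ is the classical optimal sensitivity of a single loop [6]. Since $S_N(\infty)=1$, we always have $\gamma_N(P)\ge1$.

Our constructions apply to every such $P$. The matching lower bounds require the following.

**Assumption 1.** $P$ has a pole and a zero in $\mathbb C_+$, and all its poles and zeros in $\overline{\mathbb C}_+$ are real.

Multiplicities are arbitrary, and integrators are allowed.

It is convenient to work with $w=-1/(PC)$. Then $S_N=\Phi_N(w)$, where
$$\Phi_N(w)=\sum_{k=1}^N\mu_k\frac{w}{w-\lambda_k}.$$
The $\mu_k$ are the squared first entries of the unit eigenvectors of $L_N$. They sum to one, and are positive because $L_N$ is tridiagonal and irreducible. In particular $0\le\Phi_N\le1$ on $\Gamma$.

The function $W(\zeta)=2-\zeta-1/\zeta$ maps $\mathbb D$ conformally onto $\hat{\mathbb C}\setminus[0,4]$, and by [2], [1],
$$\Phi_N(W(\zeta))=(1-\zeta)\frac{1-\zeta^{n-1}}{1+\zeta^{n}}.\tag{2}$$

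## III. Results

### A. The Exact Limitation at Each Length

In this subsection we separate the contribution of the plant from that of the network. For a hyperbolic domain $\Omega\supset\Gamma$, let $\ell(\Omega)$ be the hyperbolic length of $\Gamma$ in $\Omega$. For $\gamma\in(1,\infty]$, let $\Omega_N(\gamma)$ be the component of $\{|\Phi_N|<\gamma\}$ containing $\Gamma$. Thus $\Omega_N(\infty)=\hat{\mathbb C}\setminus\{\lambda_1,\dots,\lambda_N\}$. Set
$$\varepsilon_N(\gamma)=e^{-\ell(\Omega_N(\gamma))},\qquad \Omega_N^{\rm all}=\bigcap_{m\le N}\Omega_m(\infty),\qquad \varepsilon_N^{\rm all}=e^{-\ell(\Omega_N^{\rm all})}.$$
These quantities do not depend on the plant.

**Theorem 1.**

1. *Let $\gamma\in(1,\infty]$ and $N\ge1$, with $N\ge3$ if $\gamma=\infty$. If $\varepsilon(P)<\varepsilon_N(\gamma)$, then $\gamma_N(P)<\gamma$.*
2. *Let $N\ge3$. If $\varepsilon(P)<\varepsilon_N^{\rm all}$, then a single compensator stabilises the strings of lengths $1,\dots,N$.*

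*Under Assumption 1, the converses of both statements hold.*

We illustrate the theorem before giving its proof.

**Example 1.** For $P=1/(s-1)$, the choice $C=2$ shows that $\varepsilon(P)=0$. Hence $\gamma_N(P)=1$ for every $N$, although every fixed compensator fails at some length by [1]. An unstable pole alone therefore gives no limitation once the compensator may depend on $N$.

**Example 2.** Let
$$P(s)=\frac{z-s}{(s-p)(s+z)},\qquad 0<p<z.\tag{3}$$
Then $\gamma_1(P)=(z+p)/(z-p)$ by the classical theory [5], [6], so $\varepsilon(P)=p/z$.

Take $N=3$. The Möbius map sending $\lambda_1,\lambda_3,\lambda_2$ to $0,1,\infty$ carries $\Gamma$ onto $[m_0,m_1]\approx[0.0707,0.5550]$. Hyperbolic arc length along $(0,1)$ in $\mathbb C\setminus\{0,1\}$ is measured by $\ln\big(K(m)/K(1-m)\big)$, where $K$ is the complete elliptic integral of the first kind with parameter $m$. So three agents can be stabilised if and only if
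$$\frac pz<\frac{K(m_0)K(1-m_1)}{K(1-m_0)K(m_1)}\approx0.555.$$
Criterion (1) requires $p/z$ to be below approximately $0.247$.

*Proof of Theorem 1.* Let $\Omega\supset\Gamma$ be a hyperbolic domain that is symmetric under conjugation and omits some $\lambda>0$. We first determine when $w$ can be made to take all its values in $\Omega$.

Let $\psi:\mathbb D\to\Omega$ be the universal covering with $\psi(0)=0$ and $\psi'(0)<0$. By uniqueness it commutes with conjugation. The component $J$ of $\Omega\cap(\mathbb R\cup\{\infty\})$ containing $\Gamma$ is an open arc, so the component of $\psi^{-1}(J)$ through $0$ is mapped bijectively onto $J$. This component contains $(-1,1)$, and by injectivity conjugation fixes each of its points. It therefore equals $(-1,1)$. Consequently $\psi$ is injective on $(-1,1)$, and
$$\psi(\alpha)=\infty,\qquad\alpha=\tanh(\ell(\Omega)/2).$$
The condition $\varepsilon(P)<e^{-\ell(\Omega)}$ is the same as $\alpha\gamma_1(P)<1$.

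Let $M(w)=w/(w-\lambda)$, so that $M(-1/(PC))=1/(1+\lambda PC)$. The function $h=M\circ\psi$ is analytic and locally injective on $\mathbb D$. It has real Taylor coefficients, with $h(0)=0$ and $h(\alpha)=1$.

*Stage 1: If $\alpha\gamma_1(P)<1$, then some $C$ satisfies $w(\mathbb K)\subset\Omega$ and stabilises $kP$ for every positive $k\notin\Omega$.*

Choose $C_0$ stabilising $P$ such that $S=1/(1+PC_0)$ has $\alpha\|S\|_\infty<1$. Let $h_m$ be the Taylor polynomial of $h$ of degree $m$, and put $g(x)=h_m(\alpha x)/h_m(\alpha)$. As $m\to\infty$, $g(x)\to h(\alpha x)$ uniformly on $|x|\le\|S\|_\infty$. Fix $m$ so large that $g$ maps this disc into $M(\Omega)$.

Since $g(0)=0$ and $g(1)=1$, there are real polynomials $g_1,g_2$ with $g=xg_1$ and $1-g=(1-x)g_2$. Define
$$C=\frac{C_0\,g_2(S)}{\lambda\,g_1(S)}.$$
This is proper because $g_1(S(\infty))=1$. Moreover
$$\frac1{1+\lambda PC}=g(S),\qquad\frac P{1+\lambda PC}=PS\,g_1(S),\qquad\frac C{1+\lambda PC}=\frac{C_0S\,g_2(S)}\lambda .$$
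All three lie in $\mathscr{RH}_\infty$, so $C$ stabilises $\lambda P$. The first identity gives $w(\mathbb K)\subset\Omega$. For positive $k\notin\Omega$, the ratio
$$\frac{1+kPC}{1+\lambda PC}=\frac{w-k}{w-\lambda}$$
has no zero or pole in $\mathbb K$. Hence $C$ also stabilises $kP$.

*Stage 2: Under Assumption 1, if $C$ stabilises $\lambda P$ and $w(\mathbb K)\subset\Omega$, then $\alpha\gamma_1(P)<1$.*

By internal stability, $M(w)$ vanishes at each pole of $P$ in $\mathbb K$, and $1-M(w)$ vanishes at each zero of $P$ in $\mathbb K$, including $\infty$. In each case the order is at least the multiplicity.

Fix a pole $p>0$ of $P$. On a symmetric, simply connected neighbourhood of $\mathbb K$, lift $w$ to an analytic function $F$ with values in $\mathbb D$, so that $w=\psi\circ F$ and $F(p)=0$. By uniqueness of lifts, $F$ is real on $[0,\infty]$.

All poles and zeros of $P$ in $\mathbb K$ lie on $[0,\infty]$, and $h$ is injective on $(-1,1)$. So $F=0$ at all these poles and $F=\alpha$ at all these zeros. Put $G=F/\alpha$. As $h$ is locally injective, $G$ and $1-G$ vanish at the poles and zeros respectively, to at least their multiplicities.

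Write $P=a/b$ with $a,b,X,Y\in\mathscr{RH}_\infty$ and $aX+bY=1$. The function
$$Q=\frac{bY-G}{ab}=\frac{(1-G)-aX}{ab}$$
is analytic near $\mathbb K$ and commutes with conjugation. It is therefore a uniform limit on $\mathbb K$ of real polynomials $Q_m$ in $(1-s)/(1+s)$. The compensators $(X+bQ_m)/(Y-aQ_m)$ stabilise $P$, and their sensitivities $b(Y-aQ_m)$ converge uniformly to $G$. Hence $\gamma_1(P)\le\max_{\mathbb K}|G|<1/\alpha$.

*Stage 3: Application to strings.* Take $\lambda=\lambda_1$. The set $w(\mathbb K)$ is compact and connected, and contains $w(\infty)=\infty\in\Gamma$. A stabilising compensator therefore achieves $\|S_N\|_\infty<\gamma$ exactly when $w(\mathbb K)\subset\Omega_N(\gamma)$. Stages 1 and 2 with $\Omega=\Omega_N(\gamma)$ give the first statement and its converse. With $\Omega=\Omega_N^{\rm all}$ they give the second statement and its converse. ∎

### B. Explicit Limitations on Length

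We next bound the stabilisability threshold in closed form. This also limits the length when the unstable poles and zeros are complex.

**Theorem 2.** *For every $N\ge3$,*
$$\sin\frac{\pi}{2N+1}\le\varepsilon_N(\infty)\le\frac{13}{2N+1}.$$
*Furthermore, let $p,z\in\mathbb C_+$ be a pole and a zero of $P$, not necessarily real, and put $\vartheta=|z-p|/|z+\bar p|$. If the string of length $N$ is stabilisable, then $(1-\vartheta)/(1+\vartheta)\le\varepsilon_N(\infty)$.*

**Example 3.** Take (3) with $z=100p$. Criterion (1) holds only for $N\le78$. Theorems 1 and 2 give a stabilising compensator for each $3\le N\le156$, and show that none exists for $N\ge650$.

*Proof of Theorem 2.* Write $\Omega_N=\Omega_N(\infty)$.

*Stage 1: The lower bound.* Let $Z=\hat{\mathbb C}\setminus\{\zeta:\zeta^n=-1\}$, so that $W(Z)\subset\Omega_N$. The domain $Z$ is invariant under reflection in the unit circle, conjugation, and rotation by $2\pi/n$. In the metric of $Z$, the disc $\mathbb D$ is therefore a regular ideal $n$-gon, and $[0,1]$ is the perpendicular from its centre to a side. By the formula for the angle of parallelism, the length $D$ of this segment satisfies
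$$\cosh D=1/\sin(\pi/n).$$

Let $\chi:\mathbb D\to Z$ be the covering with $\chi(0)=1$ and $\chi'(0)<0$. It maps $[0,\tanh(D/2)]$ onto $[0,1]$. The coverings $\chi(-x)$ and $1/\chi(x)$ have the same value and derivative at $0$, so they coincide. Since $W(1/\zeta)=W(\zeta)$, we obtain $W(\chi(x))=H(x^2)$ for a holomorphic map $H:\mathbb D\to\Omega_N$. This map carries $[0,\tanh^2(D/2)]$ onto $\Gamma$. By (H1),
$$\ell(\Omega_N)\le\ln\frac{1+\tanh^2(D/2)}{1-\tanh^2(D/2)}=\ln\cosh D,$$
which is the lower bound.

*Stage 2: The upper bound.* Let $V(\xi)=\lambda_1+(\lambda_N-\lambda_1)W(\xi)/4$ and $E=V^{-1}(\{\lambda_1,\dots,\lambda_N\})$. The set $E$ lies on the unit circle and contains both critical points $\pm1$ of $V$. Thus $V:\hat{\mathbb C}\setminus E\to\Omega_N$ is a covering. We bound the density $\rho$ of $\hat{\mathbb C}\setminus E$ from below.

The angle between consecutive points of $E$ is $\pi$ times the harmonic measure at $\infty$ of some $[\lambda_k,\lambda_{k+1}]$ in $\hat{\mathbb C}\setminus[\lambda_1,\lambda_N]$. By the maximum principle, this measure is at most that of $[0,\lambda_1]\cup[\lambda_k,\lambda_{k+1}]\cup[\lambda_N,4]$ in $\hat{\mathbb C}\setminus[0,4]$, which is $(1+2+2)/n$. So every gap of $E$ has angle at most $2\delta$, where $\delta=5\pi/(2n)<\pi/2$.

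For $x\in(0,1)$, apply (H2) at the point $x/(x-1)$, and put $t=|\ln(x/(1-x))|$. The density of $\mathbb C\setminus\{0,1\}$ at $x$ is then at least
$$\frac1{x(1-x)(4.4+t)}=\frac{4\cosh^2(t/2)}{4.4+t}\ge\frac{4+t^2}{4.4+t}\ge\frac45.\tag{4}$$

Let $\xi$ lie in a gap with ends $a,b$. Choose $c\in E$ within angle $\delta$ of the point opposite the midpoint of the gap. The product formula for cosines gives $|a-c||b-c|\ge4\cos\delta$, and also $|a-b|\le2\sin\delta$. Sending $a,b,c$ to $0,1,\infty$ by a Möbius map, and using (H1) and (4), gives
$$\rho(\xi)\ge\frac45\,\frac{|a-c||b-c|}{|a-b||\xi-c|^2}\ge\frac25\cot\delta.$$

Define $R\in(0,1)$ by $2R/(1-R^2)=\frac25\cot\delta$, and let $\sigma(\xi)=2R/(1-R^2|\xi|^2)$. The function $\ln(\sigma/\rho)$ is nonpositive on the gaps and tends to $-\infty$ at $E$. Its Laplacian is $\sigma^2-\rho^2$, so it has no positive maximum in $\mathbb D$. Hence $\rho\ge\sigma$ on $\mathbb D$.

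Put $r=(1-R)/(1+R)$, and parametrise $\Gamma$ by
$$\tilde q=\sqrt{\frac{w-\lambda_1}{w-\lambda_N}}=\frac{1-\xi}{1+\xi}.$$
The integral of $\sigma$ from $0$ to $\xi$ is $\ln\big((1+r\tilde q)/(\tilde q+r)\big)$. Therefore the part of $\Gamma$ between $\tilde q_1<\tilde q_2$ has length in $\Omega_N$ at least
$$\ln\frac{\tilde q_2+r}{(\tilde q_1+r)(1+r)}.\tag{5}$$
Taking all of $\Gamma$ gives $\varepsilon_N(\infty)\le\sqrt{\lambda_1/\lambda_N}+r$.

Since $(1-r^2)/(2r)=\frac25\cot\delta$, convexity of the tangent gives, for $n\ge15$,
$$r\le\frac54\tan\delta\le\frac54\cdot\frac{15}{n}\tan\frac\pi6<\frac{11}n.\tag{6}$$
Also $\sqrt{\lambda_1/\lambda_N}=\sin(\pi/2n)/\cos(\pi/n)<2/n$. This proves the upper bound for $n\ge15$. For $n\le13$ it is trivial.

*Stage 3: Complex poles and zeros.* For a stabilising compensator, $w$ maps $\mathbb C_+$ into $\Omega_N$, with $w(p)=0$ and $w(z)=\infty$. By (H1), some path from $0$ to $\infty$ in $\Omega_N$ has length at most $\ln\big((1+\vartheta)/(1-\vartheta)\big)$.

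Reflect the parts of this path that lie in the lower half plane. This preserves its length and makes it homotopic to $\Gamma$, since the closed upper hemisphere with the $\lambda_k$ removed is simply connected. In the notation of the proof of Theorem 1, its lift under $\psi$ joins $0$ to $\alpha$. So its length is at least $\ell(\Omega_N)$. ∎

### C. The Optimal Sensitivity of Long Strings

We now find the asymptotics of the thresholds. Define $f(1)=0$, $f(\gamma)=1$ for $2\le\gamma\le\infty$, and
$$f(2\sin\beta)=\frac{2\pi}{\pi+2\beta}\,\cot\beta\,\cot\!\left(\pi\,\frac{\pi-2\beta}{\pi+2\beta}\right),\qquad\frac\pi6<\beta<\frac\pi2.$$
The proof below shows that $f$ is an increasing bijection from $[1,2]$ onto $[0,1]$. We denote its inverse by $f^{-1}$.

**Theorem 3.** *There is an absolute constant $\nu\in[\pi/2,5\pi/8]$ such that, for every $\gamma\in(1,\infty]$,*
$$\lim_{N\to\infty}N\varepsilon_N(\gamma)=\nu f(\gamma),\qquad\text{whereas}\qquad\lim_{N\to\infty}N\varepsilon_N^{\rm all}=\frac\pi4.\tag{7}$$
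*Consequently, let the plants $P_i$ satisfy Assumption 1, let $N_i\to\infty$, and suppose that $N_i\,\varepsilon(P_i)\to t$.*

1. *If $t<\nu$, then $\gamma_{N_i}(P_i)\to f^{-1}(t/\nu)<2$.*
2. *If $t>\nu$, then for all large $i$ no compensator stabilises the string of $N_i$ copies of $P_i$.*

**Example 4.** Take (3) with $p/z\to0$. The longest stabilisable string has length asymptotic to $\nu z/p$, and $1.57<\nu<1.97$. Requiring $\|S_N\|_\infty<\gamma$ multiplies this length by $f(\gamma)$:

| $\gamma$ | $1.2$ | $\sqrt2$ | $\sqrt3$ | $\ge2$ |
|---|---|---|---|---|
| $f(\gamma)$ | $0.49$ | $0.77$ | $0.95$ | $1$ |

If one compensator must also stabilise all shorter strings, the greatest possible length is asymptotic to $\pi z/(4p)$.

*Proof of Theorem 3.* Let $D_N$ denote either $\Omega_N(\gamma)$ or $\Omega_N^{\rm all}$, and in the second case set $\gamma=\infty$. Along with $w=W(\zeta)$ we use
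$$q=\frac{1-\zeta}{1+\zeta}=\sqrt{\frac w{w-4}},$$
which runs over $[0,1]$ on $\Gamma$. Fix $y\ge2$ and $0<\eta\le1/8$. For large $N$, cut $\Gamma$ into three parts at $w=-(\pi y/n)^2$ and at $q=\eta$. We estimate the parts separately, combine the estimates, and finally bound $\nu$.

*Stage 1: The part next to $0$.* Rescale by $v=(n/\pi)^2w$, and let $\Lambda=\mathbb C\setminus\{1,3^2,5^2,\dots\}$. Setting $\zeta=e^{j\theta}$ in (2), with $\theta$ complex, gives
$$\Phi_N\big(4\sin^2(\theta/2)\big)=-\frac{2\sin(\theta/2)\sin((n-1)\theta/2)}{\cos(n\theta/2)}.$$
For bounded $v$ we may choose $\theta$ so that $n\theta\to\pi\sqrt v$ uniformly. Hence $\Phi_N\to0$ uniformly on compact subsets of $\Lambda$. Each such subset lies in a connected compact subset containing $0$, and so eventually lies in the rescaled $\Omega_N(\gamma)$. Each boundary point of $\Lambda$ is a limit of rescaled eigenvalues. By (H3), the length of this part of $\Gamma$ tends to
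$$A(y)=\text{the hyperbolic length of }[-y^2,0]\text{ in }\Lambda,$$
which does not depend on $\gamma$.

For $\Omega_N^{\rm all}$ the limiting domain is instead $\mathbb C\setminus[1,\infty)$. Indeed, every omitted point is real and at least $\lambda_1$, which rescales to $1+o(1)$. Conversely, if $m/N\to v^{-1/2}\in(0,1]$, then the smallest eigenvalue of $L_m$ rescales to $v+o(1)$. In this case the limiting length is $A(y)=\frac12\ln(1+y^2)$, as the map $\sqrt{1-v}$ shows.

*Stage 2: The part next to $\infty$.* Let $U_\gamma=\{\zeta\in\mathbb D:|1-\zeta|<\gamma\}$. By (2), $\Phi_N(W(\zeta))\to1-\zeta$ locally uniformly on $\mathbb D$. Hence compact subsets of $W(U_\gamma)$ eventually lie in $D_N$.

A boundary point of $W(U_\gamma)$ in $[0,4]$ is a limit of eigenvalues. Any other boundary point has points $W(\zeta)$ with $\zeta\in\mathbb D$ and $|1-\zeta|>\gamma$ arbitrarily close to it, and each of these is eventually outside $D_N$. So (H3) applies, and the length of this part tends to the length of $\eta\le q\le1$ in $U_\gamma$.

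For $\gamma\ge2$, $U_\gamma$ is the half plane $\operatorname{Re}q>0$, and this length is $\ln(1/\eta)$.

For $\gamma=2\sin\beta<2$, it is the lens $\{\operatorname{Re}q>0,\ 2|q|<\gamma|1+q|\}$. Its vertices are $\pm j\tan\beta$, and its curved side passes through $\gamma/(2-\gamma)$. The substitution $q=\tan\beta\tan\varphi$ turns it into the strip $0<\operatorname{Re}\varphi<\varphi_0$, where $\varphi_0=\pi/4+\beta/2$. Arc length on the real axis of this strip is measured by $\ln\tan(\pi\varphi/(2\varphi_0))$. The endpoints are $\varphi=\arctan(\eta\cot\beta)$ and $\varphi=\pi/2-\beta$.

In both cases the length is therefore
$$\ln(1/\eta)-\ln f(\gamma)+O(\eta).\tag{8}$$
For $1<\gamma<\gamma'\le2$, (8) shows that $\ln f(\gamma')-\ln f(\gamma)$ is the integral over $0<q\le1$ of the density of $U_\gamma$ minus that of $U_{\gamma'}$. This is positive by (H1). The formula for $f$ gives continuity on $[1,2]$, so $f$ is the claimed bijection.

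*Stage 3: The middle part.* We claim that as $N\to\infty$ its length is
$$\ln\frac{2n\eta}{\pi y}+O(1/y+\eta)+o(1),\tag{9}$$
with an absolute implied constant.

For the lower estimate, note that $D_N\subset\Omega_N(\infty)$. Apply (5) and (6) with $\tilde q_1\sim\pi\sqrt{1+y^2}/(2n)$ and $\tilde q_2\to\eta$.

For the upper estimate, consider the disc in the $q$-plane with diameter $(1/N,1/4)$. On it, $|1-\zeta|\le2|q|<1/2$ and
$$|\zeta|^2=1-\frac{4\operatorname{Re}q}{|1+q|^2}\le e^{-2/N}.$$
By (2), $|\Phi_N|\le\frac12(1+e^{-2})/(1-e^{-2})<1$ there. The image of the disc in the $w$-plane also avoids $[0,4]$ and meets $\Gamma$, so it lies in $D_N$. The density of the disc along its diameter is $1/(q-1/N)+1/(1/4-q)$. Integrating from $q\sim\pi y/(2n)$ to $\eta$ bounds the length by
$$\ln\frac{2n\eta}{\pi y-4}-\ln(1-4\eta)+o(1).$$
This proves (9).

*Stage 4: The limits.* Add the three parts, let $N\to\infty$, and then let $\eta\to0$. The upper and lower limits of
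$$\ell(D_N)-\ln(2n/\pi)+\ln f(\gamma)$$
both lie within $O(1/y)$ of $A(y)-\ln y$. Since $y$ is arbitrary, they are finite and equal, and $A(y)-\ln y$ converges to their common value as $y\to\infty$. Call this value $-\ln\kappa$. Then
$$Ne^{-\ell(D_N)}\to\frac\pi4\,\kappa f(\gamma).$$

For $\Omega_N^{\rm all}$ we have $\kappa=1$. For $\Omega_N(\gamma)$ we obtain (7) with
$$\nu=\frac\pi4\lim_{y\to\infty}y\,e^{-A(y)}.\tag{10}$$
Theorem 2 gives $\nu\ge\pi/2$.

By Theorem 1 and (7), eventually $\gamma_{N_i}(P_i)<\gamma$ if $t<\nu f(\gamma)$, and eventually $\gamma_{N_i}(P_i)\ge\gamma$ if $t>\nu f(\gamma)$. Together with $\gamma_N\ge1$, this proves statements 1 and 2.

*Stage 5: The bound $\nu\le5\pi/8$.* We construct a density on $\Lambda$ to which (H4) applies.

Map the half strip $\{0<\operatorname{Re}x<1,\ \operatorname{Im}x>0\}$ conformally onto its part outside the unit circle, with $0,1,\infty\mapsto j,1,\infty$. Repeated reflection in the vertical sides gives a conformal map $\tau(x)$ of the upper half plane onto
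$$\{\operatorname{Im}\tau>0:\ |\tau-m|>1\text{ for all even integers }m\}.$$
It carries $(m-1,m+1)$ onto the semicircle centred at $m$, and satisfies $\tau(-\bar x)=-\overline{\tau(x)}$. Also $\tau(x)-x$ is bounded as $\operatorname{Im}x\to\infty$, because $e^{j\pi\tau}$ is a univalent function of $e^{j\pi x}$ near $0$ that vanishes at $0$.

For $v\notin[0,\infty)$, take $\tau=\tau(\sqrt v)$ with $\operatorname{Im}\sqrt v>0$, and define
$$T(v)=\frac12\left(\tau-\frac1\tau\right),\qquad\sigma(v)=\frac{|T'(v)|}{\operatorname{Im}T(v)+1/4}.$$
Then $\operatorname{Im}T>0$ and $\sigma(\bar v)=\sigma(v)$. On $[0,1)$ the boundary values of $T$ from both sides equal $j\operatorname{Im}\tau$. Hence $T$ extends analytically to $\mathbb C\setminus[1,\infty)$, with $T(0)=j$. On this domain $\sigma$ has curvature $-1$ wherever it is positive.

It remains to check the hypothesis of (H4) on the intervals $((m-1)^2,(m+1)^2)$, $m=2,4,\dots$. Continue $\tau$ across such an interval from above by reflection, and use the local coordinate $a+j\varphi=\ln(\tau-m)$, where $0<\varphi<\pi$. The upper side is $a>0$, and conjugation of $v$ is $a\mapsto-a$. With $b=\sin\varphi$, the continued density in this coordinate is
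$$\sigma_+(a,\varphi)=\frac{|\tau^2+1|}{b(|\tau|^2+1)+e^{-a}|\tau|^2/2}.$$
It has curvature $-1$, and $\sigma$ extends continuously as $\sigma_+(|a|,\varphi)$. It is enough to show that $\partial_a\ln\sigma_+>0$ at $a=0$, for then $\sigma\ge\sigma_+$ nearby, with equality at $a=0$.

At $a=0$ put $B=|\tau|^2+1=m^2+2+2m\cos\varphi$. There
$$\partial_a|\tau|^2=B-m^2,\qquad \partial_a\ln|\tau\pm j|=\frac12-\frac{m^2}{2(B\pm2b)},$$
and hence
$$\partial_a\ln\sigma_+=\frac{2bm^2+B+m^2-2}{2bB+B-1}-\frac{m^2B}{B^2-4b^2}.$$
Both denominators are positive. Clearing them shows that this has the sign of
$$\Delta=B^3-2B^2+m^2B-4b^2(B+m^2-2)-8m^2b^3.$$

If $m\ge4$, then $B\ge(m-1)^2+1\ge\max(10,m^2/2)$. Using $b\le1$,
$$\Delta\ge B(B^2-2B-4)+m^2(B-12)\ge76B-2m^2>0.$$

If $m=2$, put $c=1+\cos\varphi\in(0,2)$. Then $B=2+4c$ and $b^2=c(2-c)$. Also $4b\le2+3c$, because $(2+3c)^2-16b^2=(2-5c)^2$. Therefore
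$$\Delta/8=1+6c^2+10c^3-4b^3\ge1-4c+2c^2+13c^3.$$
The right side is positive for $c\le1/4$, and exceeds $(1-2c)^2$ for $c>1/4$.

Thus (H4) applies. Since $T(0)=j$ and $\operatorname{Im}T(-y^2)=y/2+O(1)$,
$$A(y)\ge\int_{-y^2}^0\sigma(v)\,dv\ge\ln\frac{y/2+O(1)}{5/4}.$$
By (10), $\nu\le\frac\pi4\cdot\frac52=\frac{5\pi}8$. ∎

## IV. Conclusions

For plants satisfying Assumption 1, the optimal local sensitivity of a string is determined by the single-agent optimum and a hyperbolic length that does not depend on the plant. As $\varepsilon\to0$, the failure identified in [1] occurs at length about $\pi/(4\varepsilon)$ for the best fixed compensator. Designing for the length postpones it to about $\nu/\varepsilon$. At any fixed fraction of this length smaller than one, the limiting optimal sensitivity is less than 2.

We have characterised $\nu$ by (10) and shown that $\pi/2\le\nu\le5\pi/8$, but have no closed form for it. The sensitivity results concern only the entry $S_N$, and place no bound on compensator order or on other closed loop gains. In particular, a design that exceeds (1) is necessarily unstable for some gain between two consecutive eigenvalues. For complex unstable poles and zeros, Theorems 1 and 2 give a sufficient and a necessary condition for stabilisability, which we have not shown to match.
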